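\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\title{Sharp laws for the geometric and cumulative power\\ of tests of log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a log-linear model is tested against an alternative given by odds ratios, the power depends on the unknown margins. Geometric and cumulative power remove this dependence by averaging over the alternative. This paper determines how fast these averages approach one, for a fixed general log-linear model, with or without the overall effect, and for averaging by surface area or by Dirichlet sampling. The alternative is assumed to touch the null model on the boundary of the simplex, which is automatic for a design with the overall effect and distinct rows. The miss rates then obey a power law with a logarithmic factor, and its exponents $\lambda$ and $d$ are read from an explicit piecewise linear program. If the log odds ratios are scaled by $\delta\le1$, the smallest multinomial sample size at which some test of level $\alpha\le1/2$ has cumulative power $1-\beta\ge3/4$ is of order
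$$\delta^{-2}\log(1/\alpha)\,\beta^{-1/\lambda}\{\log(1/\beta)\}^{d/\lambda}.$$
A deviance test attains this order. For fixed odds ratios, and rational parameters in the Dirichlet case, the deviance-based geometric power is the envelope of the cumulative power of all tests as $\alpha\to0$, with vanishing relative error in the miss rate, uniformly in the sample size. The proofs rest on inequalities between the chi-square effect size and the odds ratios that hold for all margins.
\end{abstract}

\section{Introduction}

The sample size for a goodness-of-fit test of a log-linear model is usually derived from a noncentrality parameter (Cohen, 1988; Oler, 1985). An investigator is more likely to know which odds ratios matter, and the two kinds of effect size can rank the same tables differently (Haddock, Rindskopf, \& Shadish, 1998). One cannot be converted into the other without the margins, which are unknown when a study is planned.

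Klimova (2023) proposed to take as the alternative the whole surface of distributions with the given odds ratios. Her \emph{geometric power} is the fraction of this surface that lies outside a chi-square tube around the null model. Her \emph{cumulative power} is the rejection probability of the chi-square test, averaged over the surface. She estimated both by simulation and regarded a formal analysis as very challenging. It remained open how the required sample size depends on the odds ratios, the level and the desired power, whether another test could do better, and what the geometric quantity says about any actual test.

These questions are answered here for every fixed design matrix with non-negative integer entries. The answer comes from the boundary of the simplex. The null and alternative surfaces are disjoint, but their closures typically meet, and it is assumed throughout that they do. Near the common boundary, the chi-square effect size is comparable to a single cell probability. The fraction of the alternative inside a tube of radius $\epsilon$ is then of order $\epsilon^{\lambda}\{\log(1/\epsilon)\}^d$, where $\lambda$ is the value of a piecewise linear program and $d$ is the dimension of its solution set (Theorem \ref{ThGeom}).

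The same exponents govern the best possible test. The main result, Theorem \ref{ThMain}, gives the smallest average miss rate among all tests of level $\alpha\le1/2$. It holds at every sample size, up to constants that depend only on the model, the direction of the alternative and the averaging measure. The level enters the required sample size through $\log(1/\alpha)$, as it does for two simple hypotheses, but the miss rate $\beta$ enters through $\beta^{-1/\lambda}$. For fixed odds ratios, and rational parameters if Dirichlet sampling is used, the theorem also identifies geometric power as the asymptotic power envelope at small levels. Under the same conditions, Theorem \ref{ThPearson} gives the asymptotic form of the cumulative power of the usual Pearson test.

Several lines of earlier work are related. Averaged power is known in clinical trials as assurance (O'Hagan, Stevens, \& Campbell, 2005). Polynomial rates for Bayes risks arise when a prior charges arbitrarily small effects (Rubin \& Sethuraman, 1965; Polson, Sokolov, \& Zantedeschi, 2026), whereas here the odds ratios do not vary under the averaging measure. Optimality of the likelihood ratio test at small levels goes back to Hoeffding (1965), Oosterhoff and van Zwet (1972), and Kallenberg (1978), and a Stein lemma for mixtures is given by Han (2003). Those results concern error exponents or differences between powers. The envelope theorem below controls the \emph{ratio} of average miss rates, and this requires estimates that are uniform up to the boundary.

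It is also known in general that volumes of sublevel sets have a power-logarithmic form (Comte, Lion, \& Rolin, 2000; Watanabe, 2009). Finding the exponents ordinarily takes a resolution of singularities, or a nondegeneracy condition on a Newton polyhedron (Lin, 2017). Neither is needed here, although the fitted values are defined only implicitly. The program for the exponents uses the positive Bergman fan of Ardila, Klivans, and Williams (2006). It is related to tropical maximum likelihood estimation (Boniface, Devriendt, \& Ho\c{s}ten, 2024), which studies the orders of magnitude of complex critical points of the likelihood.

Section \ref{SecBack} fixes the notation, and Section \ref{SecEffect} compares the two effect sizes. Geometric power is treated in Section \ref{SecGeom}, and cumulative power and sample size in Section \ref{SecTests}. Section \ref{SecEx} computes the exponents for two-way tables and for a vaccination study. After the concluding Section \ref{SecConcl}, the proofs are collected in the Appendix.

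\section{Background and notation}\label{SecBack}

Let $\Delta_I$ be the open probability simplex on $I$ cells. Let $\A$ be an $I\times J$ matrix with non-negative integer entries, rank $J$ and no zero row, where $2\le J<I$. Its column span is denoted by $L$, and $K=I-J$. For an offset $h\in\R^I$, the log-affine model is
$$\G(h)=\{p\in\Delta_I:\ \log p-h\in L\}.$$
The model has the overall effect if $\one\in L$. Fix a strictly positive $w\in L$, namely $w=\one$ when the overall effect is present and $w=\A\one$ otherwise, and put $r=\max_i w_i/\min_i w_i$.

For a vector $f$ of relative frequencies, possibly with zeros, the maximum likelihood estimate $\pi_h(f)$ is the unique point in the closure of $\G(h)$ such that
\begin{equation}\label{Birch}
\A'\pi_h(f)=\gamma\,\A'f\quad\text{for some }\gamma>0.
\end{equation}
This is the generalized Birch theorem (Klimova, Rudas, \& Dobra, 2012; Forcina, 2019); the version needed here is Lemma \ref{LemMLE}. Since $w\in L$, one has $1/r\le\gamma\le r$. With $\hat f=\pi_0(f)$ and $D$ the Kullback--Leibler divergence, put
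$$X^2(f)=\sum_i (f_i-\hat f_i)^2/\hat f_i,\qquad G^2(f)=2D(f\|\hat f),$$
where $0/0=0$. For a table $y$ with total $N$, the Pearson statistic and the deviance are $X^2(y)=NX^2(y/N)$ and $G^2(y)=NG^2(y/N)$.

A \emph{basis} is a set $B$ of $J$ cells whose rows form a nonsingular matrix $\A_B$. A \emph{circuit} is a nonzero vector $c$ of minimal support with $\A'c=0$, scaled so that its smallest nonzero entry in absolute value is $1$. There are finitely many circuits, and the numbers $c'\log p$ are the elementary log odds ratios of $p$.

Fix $h=\log\xi\notin L$. The null model and the alternatives are
$$\G_0=\G(0),\qquad \G_\delta=\G(\delta h),\quad 0<\delta\le1,$$
so $\delta$ scales all log odds ratios. A circuit is \emph{violated} if $c'h\ne0$. The averaging measure $\mu$ on $\G_\delta$ is one of the following.
\begin{itemize}
\item \emph{Surface area:} the Euclidean area of $\G_\delta$, normalized to total mass one.
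\item \emph{Dirichlet sampling:} the law of $\pi_{\delta h}(q)$, where $q$ has the Dirichlet distribution with parameters $a=(a_1,\dots,a_I)'>0$.
\end{itemize}
Klimova (2023) uses the first measure in the definition of geometric power, and the second, with $a_i\equiv1$ or $a_i\equiv1/2$, in the computations. Call $\mu$ \emph{rational} if it is the surface area or if all $a_i$ are rational. Put
$$V_X(\epsilon)=\mu\{p:X^2(p)<\epsilon\},\qquad V_G(\epsilon)=\mu\{p:G^2(p)<\epsilon\}.$$
The geometric power is $1-V_X(\epsilon)$, or $1-V_G(\epsilon)$ when the deviance is used. For a test based on $y\sim Mult(N,p)$, the \emph{miss rate} is $\int\Pr_p(\text{accept }\G_0)\,d\mu(p)$, and the cumulative power is one minus the miss rate.

The letter $C$ denotes positive constants, and $\lesssim$, $\asymp$ denote inequality and equality up to such constants. Unless stated otherwise, they depend only on $\A$, $h$ and $a$. Functions of vectors and comparisons between vectors are componentwise.

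\section{The chi-square effect size in terms of odds ratios}\label{SecEffect}

Define
$$\omega(u)=\max_c|c'u|,\qquad \sigma=1+r^2\omega(\one)\{1+\omega(\one)\},\qquad W(p)=\max_c\frac{(c'\log p)^2}{\sum_i c_i^2/p_i},$$
with maxima over circuits. Thus $W(p)$ is the largest squared log odds ratio after standardization by the variance formula of Woolf (1955). If the overall effect is present, then $r=\sigma=1$.

\begin{theorem}\label{ThEffect}
(i) For all $q\in\Delta_I$ and all offsets $h_0,h_1$,
$$\|\log\pi_{h_1}(q)-\log\pi_{h_0}(q)\|_\infty\le\sigma\,\omega(h_1-h_0).$$
(ii) For all $p\in\Delta_I$, with $\Lambda=\sigma\,\omega(\log p)$,
$$W(p)\le X^2(p)\le Kr^2e^{3\Lambda}W(p),\qquad e^{-\Lambda}W(p)\le G^2(p)\le Kr^2e^{3\Lambda}W(p).$$
\end{theorem}

No bound on the margins is assumed. Part (i) is a nonlinear form of the fact that weighted least squares projections are bounded uniformly in the weights (Stewart, 1989; Todd, 1990; Ben-Tal \& Teboulle, 1990).

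For $x\in\R^I$, let
$$b(x)=\min_{c\text{ violated}}\ \max_{i:\,c_i\ne0}x_i .$$
On $\G_\delta$ one has $c'\log p=\delta c'h$. Part (ii) therefore gives, uniformly in $\delta$ and $p\in\G_\delta$,
\begin{equation}\label{Bottle}
X^2(p)\asymp G^2(p)\asymp\delta^2\max_{c\text{ violated}}\ \min_{i:\,c_i\ne0}p_i=\delta^2e^{-b(-\log p)} .
\end{equation}
A violated odds ratio is only as visible as its rarest cell, and the most visible one determines the effect size.

\section{The law of geometric power}\label{SecGeom}

By (\ref{Bottle}), only the orders of magnitude of the cell probabilities matter. They will be recorded by writing $p\asymp e^{-x}$, where $x$ belongs to
$$\cT=\{x\in L:\ \min_i x_i=0\}.$$
Under Dirichlet sampling, a second vector $z$ records the order of $p+q$, where $q$ is the point drawn. Call $(x,z)$ \emph{admissible} if $x\in\cT$, $z\le x$, and, for every $u\in L$ with a positive entry,
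\begin{equation}\label{Adm}
\min_{i:\,u_i>0}z_i\ \ge\ \min\Big\{\min_{i:\,u_i>0}x_i,\ \min_{i:\,u_i<0}z_i\Big\}.
\end{equation}
An empty minimum is $+\infty$. This condition is what remains of (\ref{Birch}) when each sum is replaced by its largest term. It depends only on the signs of $u$, so it is a finite list of constraints. Taking $u=w$ shows that $\min_i z_i=0$. Finally, let
$$\rho(x)=\min_{B\text{ basis}}\ \sum_{i\in B}x_i .$$

\begin{definition}\label{DefExp}
For surface area, let $\cS=\cT$ and $F(x)=\rho(x)$. For Dirichlet sampling, let $\cS$ be the set of admissible pairs and $F(x,z)=a'z+\rho(x)-\rho(z)$. For $s\in\cS$, write $b(s)=b(x)$. The \emph{power exponent} is
$$\lambda=\min\{F(s):\ s\in\cS,\ b(s)\ge1\},$$
and $d$ is the dimension of the set of minimizers.
\end{definition}

The set $\cS$ is a finite union of polyhedral cones, and $F$ and $b$ are piecewise linear. Hence $\lambda$ and $d$ can be found by solving finitely many linear programs. They depend on $\xi$ only through the list of violated circuits. From now on it is assumed that the program is feasible:
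\begin{equation}\label{Touch}
b(x)>0\quad\text{for some }x\in\cT .
\end{equation}
By (\ref{Bottle}), this says that $X^2$ is not bounded away from zero on the alternative, so that the two surfaces touch at the boundary. If (\ref{Touch}) fails, the geometric power equals one for small $\epsilon$.

Condition (\ref{Touch}) holds for every $\xi$ if the model has the overall effect and the rows of $\A$ are distinct. Indeed, a vertex of the convex hull of the rows gives an $x\in\cT$ with exactly one zero, and every circuit involves at least two cells. This covers all hierarchical models in which every variable occurs.

Put $\Psi(t)=t^\lambda\{1+\log(1/t)\}^d$ for $0<t\le1$, and $\Psi(t)=1$ for $t>1$.

\begin{theorem}\label{ThGeom}
Assume (\ref{Touch}). Then $0<\lambda<\infty$ and, uniformly in $\epsilon>0$ and $0<\delta\le1$,
$$V_X(\epsilon)\asymp V_G(\epsilon)\asymp\Psi(\epsilon/\delta^2).$$
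If $\delta$ is fixed and $\mu$ is rational, then $V_X(\epsilon)$ and $V_G(\epsilon)$, divided by $\epsilon^\lambda\{\log(1/\epsilon)\}^d$, have positive finite limits as $\epsilon\to0$.
\end{theorem}

One consequence is that Dirichlet sampling cannot stand in for surface area.

\begin{corollary}\label{CorBias}
Assume (\ref{Touch}). If all $a_i\ge1$, the exponent for Dirichlet sampling is strictly larger than the exponent for surface area.
\end{corollary}

Thus, as $\epsilon\to0$, sampling from the flat Dirichlet distribution understates the area inside the tube by a power of $\epsilon$, however many replications are used. The following procedure estimates the area itself. Let $L_0$ be a complement of the line $\R w$ in $L$, with a basis $e_1,\dots,e_{J-1}$.

\begin{center}\textbf{Weighted Monte-Carlo Geometric Power:}\end{center}
\begin{itemize}
\item[] \textit{Input:} a radius $\epsilon$ and a number of replications of Steps 1--3.
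\item[] \textit{Step 1.} Draw $u\in L_0$ from the density proportional to $(1+\|u\|)^{-J}$.
\item[] \textit{Step 2.} Find the unique $t$ for which $p=\exp(\delta h-u-tw)$ sums to one, and compute $X^2(p)$.
\item[] \textit{Step 3.} Give $p$ the weight $(1+\|u\|)^J\det(\mathbf U'\mathbf U)^{1/2}$, where $\mathbf U$ has the columns $\diag(p)\{e_j-(p'e_j/p'w)w\}$.
\item[] \textit{Output:} the weighted proportion of draws with $X^2(p)\ge\epsilon$.
\end{itemize}

\begin{corollary}\label{CorMC}
Assume (\ref{Touch}), fix $\delta$, and let $\mu$ be the surface area. The output converges almost surely to $1-V_X(\epsilon)$. As $\epsilon\to0$, a prescribed relative accuracy for $V_X(\epsilon)$ is reached with a prescribed confidence after $O(\{\log(1/\epsilon)\}^{J-d})$ replications.
\end{corollary}

\section{Optimal cumulative power and sample size}\label{SecTests}

A test has level $\alpha$ if its rejection probability is at most $\alpha$ at every point of $\G_0$. Let $\beta^*(N,\alpha)$ be the infimum of the miss rate over all such tests. These tests may be randomized and may be tailored to $h$, $\delta$ and $\mu$.

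Let $t_\alpha>I-1$ solve $e^{-t}\{et/(I-1)\}^{I-1}=\alpha$. The \emph{deviance test} rejects when $G^2(y)>2t_\alpha$ and uses no information about the alternative. Its miss rate is denoted by $\beta_G(N,\alpha)$.

\begin{theorem}\label{ThMain}
Assume (\ref{Touch}).

(i) The deviance test has level $\alpha$. Uniformly in $N\ge1$, $0<\alpha\le1/2$ and $0<\delta\le1$,
$$\beta^*(N,\alpha)\asymp\beta_G(N,\alpha)\asymp\Psi\Big(\frac{\log(1/\alpha)}{N\delta^2}\Big).$$

(ii) Uniformly in $0<\alpha\le1/2$, $0<\beta\le1/4$ and $0<\delta\le1$, the smallest sample size $N^*$ at which some test of level $\alpha$ has cumulative power at least $1-\beta$ satisfies
$$N^*\asymp\frac{\log(1/\alpha)}{\delta^2}\left[\frac{\{\log(1/\beta)\}^d}{\beta}\right]^{1/\lambda}.$$

(iii) If $\delta$ is fixed and $\mu$ is rational, then
$$\lim_{\alpha\to0}\ \sup_{N\ge1}\ \left|\frac{\beta^*(N,\alpha)}{V_G\big(2\log(1/\alpha)/N\big)}-1\right|=0,$$
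and the same holds with $\beta_G$ in place of $\beta^*$.
\end{theorem}

Part (iii) gives geometric power an operational meaning. At small levels, the tube of radius $2\log(1/\alpha)/N$ measures how much of the alternative even the best test must miss, and the deviance test misses no more.

The cumulative power of Klimova (2023) is based on the Pearson statistic and a chi-square quantile. That test need not hold its nominal level for all margins, so it requires a separate argument.

\begin{theorem}\label{ThPearson}
Assume (\ref{Touch}), let $\mu$ be rational, and fix $\delta$ and a critical value $\kappa>0$. Let $\beta_X(N)$ be the miss rate of the test that rejects when $X^2(y)\ge\kappa$. Then $\beta_X(N)\,N^\lambda/(\log N)^d$ has a positive finite limit as $N\to\infty$.
\end{theorem}

\section{Examples of power exponents}\label{SecEx}

For the independence model in an $n_1\times n_2$ table, the program reduces to a covering problem. Given a reference cell $(k,l)$, let $E_{kl}$ be the set of cells $(i,j)$ with $\xi_{ij}\xi_{kl}/(\xi_{il}\xi_{kj})\ne1$. The \emph{term rank} of a set of cells is the largest number of its cells with no two in the same row or column.

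\begin{corollary}\label{CorTwoWay}
For two-way independence, the exponent for surface area is the smallest term rank of the sets $E_{kl}$. The exponent for Dirichlet sampling is
$$\min_{k,l}\ \min\Big\{\sum_{i,j}a_{ij}\max(u_i,v_j):\ u,v\ge0,\ u_k=v_l=0,\ u_i+v_j\ge1\text{ on }E_{kl}\Big\}.$$
Suppose that all $2\times2$ odds ratios of $\xi$ differ from one. For surface area, $\lambda=\min(n_1,n_2)-1$, with $d=1$ for square tables and $d=0$ otherwise. For Dirichlet sampling with $a_{ij}\equiv a_0$, one has $\lambda=a_0(n_1n_2-1)/2$ and $d=0$.
\end{corollary}

\begin{example}
In a $2\times2$ table with odds ratio $\psi\ne1$, the constants can be computed. Near a vertex of the simplex, let $s,t$ be the two small marginal probabilities. Then $X^2\sim(\psi-1)^2st$ at two vertices, and $X^2\sim(1/\psi-1)^2st$ at the other two. The area element is asymptotic to $\sqrt3\,ds\,dt$, and flat Dirichlet sampling has the density $6\min(s,t)$. Away from the vertices, the two measures give the tube a mass of $O(\epsilon)$ and $O(\epsilon^2)$, respectively. Integration yields
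$$V_X(\epsilon)\sim\frac{2\sqrt3\,(1+\psi^2)}{(\psi-1)^2\operatorname{Area}(\G_\delta)}\,\epsilon\log\frac1\epsilon
\qquad\text{and}\qquad
V_X(\epsilon)\sim\frac{16(1+\psi^3)}{|\psi-1|^3}\,\epsilon^{3/2}$$
for surface area and for flat Dirichlet sampling, respectively. \qed
\end{example}

\begin{example}
In the vaccination study analyzed by Klimova (2023), the null model is $p=(\theta_0^3,\theta_0^2\theta_1,\theta_0\theta_1,\theta_1)'$, which has no overall effect. The alternative is $p_1p_3p_4/p_2^2=1$, $p_2p_4/p_3^2=\psi\ne1$. Every pair of cells is a basis, every triple supports a circuit, and the circuit on $\{2,3,4\}$ is violated.

The set $\cT$ consists of the rays through $(3,2,1,0)'$ and $(0,1,1,1)'$. At these two points $\rho=1$, while $b=2$ and $b=1$, respectively. Hence $\lambda=1/2$ for surface area. For Dirichlet sampling with $a_i\equiv a_0$, the smallest admissible $z$ are $(1,1,1,0)'$ and $(0,1,1,1)'$. Both have $\rho(z)=1$ and $F=3a_0$, so $\lambda=3a_0/2$. In all cases $d=0$.

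As $\beta\to0$, the sample size therefore grows like $\beta^{-2}$ for surface area, like $\beta^{-4/3}$ for $a_0=1/2$, and like $\beta^{-2/3}$ for $a_0=1$. The minimizer describes a vaccine with failure probability of order $N^{-1/2}$, for which only a few participants need a third round. \qed
\end{example}

\section{Conclusion}\label{SecConcl}

When the alternative touches the null model, a power analysis based on odds ratios alone has a polynomial cost in the miss rate, and no choice of test avoids it. The exponent can be computed from the design matrix, the violated odds ratios and the averaging measure. The choice of this measure thus affects even the order of the sample size, and it should be reported with any such calculation.

The constants in these results depend on the model, and nothing is claimed for tables of growing size. The limits in Theorems \ref{ThGeom} and \ref{ThPearson} are shown to exist but are not evaluated in general. At a moderate power such as $80\%$, a numerical value of the sample size still calls for simulation.

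\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory}, 66, 6297--6302.

Ardila, F., Klivans, C., \& Williams, L. (2006). The positive Bergman complex of an oriented matroid. \emph{European J. Combin.}, 27, 577--591.

Ben-Tal, A., \& Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.}, 139, 165--170.

Boniface, E., Devriendt, K., \& Ho\c{s}ten, S. (2024). Tropical toric maximum likelihood estimation. arXiv:2404.10567.

Cluckers, R., \& Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Math. J.}, 156, 311--348.

Cohen, J. (1988). \emph{Statistical power analysis for the behavioral sciences} (2nd ed.). Erlbaum.

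Comte, G., Lion, J.-M., \& Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.}, 44, 884--888.

Forcina, A. (2019). Estimation and testing of multiplicative models for frequency data. \emph{Metrika}, 82, 807--822.

Haddock, C. K., Rindskopf, D., \& Shadish, W. R. (1998). Using odds ratios as effect sizes for meta-analysis of dichotomous data. \emph{Psychol. Methods}, 3, 339--353.

Han, T. S. (2003). \emph{Information-spectrum methods in information theory}. Springer.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.}, 36, 369--401.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49, 263--265.

Kallenberg, W. C. M. (1978). \emph{Asymptotic optimality of likelihood ratio tests in exponential families}. Mathematisch Centrum.

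Klimova, A. (2023). A geometric power analysis for general log-linear models. arXiv:2310.10271.

Klimova, A., Rudas, T., \& Dobra, A. (2012). Relational models for contingency tables. \emph{J. Multivariate Anal.}, 104, 159--173.

Lin, S. (2017). Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. \emph{J. Algebr. Stat.}, 8, 22--55.

O'Hagan, A., Stevens, J. W., \& Campbell, M. J. (2005). Assurance in clinical trial design. \emph{Pharm. Stat.}, 4, 187--201.

Oler, J. (1985). Noncentrality parameters in chi-squared goodness-of-fit analyses with an application to log-linear procedures. \emph{J. Amer. Statist. Assoc.}, 80, 181--189.

Oosterhoff, J., \& van Zwet, W. R. (1972). The likelihood ratio test for the multinomial distribution. \emph{Proc. Sixth Berkeley Symp.}, 1, 31--49.

Polson, N. G., Sokolov, V., \& Zantedeschi, D. (2026). Bayes risk for goodness of fit tests. arXiv:2602.15297.

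Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial mathematics and its applications} (pp. 104--127). Univ. of North Carolina Press.

Rubin, H., \& Sethuraman, J. (1965). Bayes risk efficiency. \emph{Sankhy\={a} A}, 27, 347--356.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.}, 112, 189--193.

Todd, M. J. (1990). A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. \emph{Oper. Res.}, 38, 1006--1018.

Watanabe, S. (2009). \emph{Algebraic geometry and statistical learning theory}. Cambridge Univ. Press.

Woolf, B. (1955). On estimating the relation between blood group and disease. \emph{Ann. Hum. Genet.}, 19, 251--253.
\par}

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{theorem}{0}

\subsection{The estimate and the effect size}

\begin{lemma}\label{LemMLE}
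For every offset $h$ and every $f$ in the closed simplex, (\ref{Birch}) has a unique solution in the closure of $\G(h)$, and it maximizes $f'\log p$ there. For $f>0$, the solution lies in $\G(h)$ and is analytic in $(f,h)$.
\end{lemma}

\begin{proof}
For $f>0$, the function $f'u$ attains its maximum on $\{u\in h+L:\sum_ie^{u_i}\le1\}$, since $u\le0$ on this set. The constraint is active because $w\in L$, and the Lagrange condition is (\ref{Birch}). For $f$ with zeros, a solution is obtained as a limit along a subsequence, because $1/r\le\gamma\le r$.

Let $m$ be any solution. Then $f'\log p=m'\log p/\gamma+\text{const}$ on $\G(h)$, and by continuity on its closure, with the value $-\infty$ allowed. The right side is maximized only at $p=m$, which proves uniqueness. Analyticity follows from the implicit function theorem, applied to (\ref{Birch}) and $\one'm=1$. Their Jacobian in the log-linear parameters and $\gamma$ has the positive definite block $\A'\diag(m)\A$, with Schur complement $m'\A\{\A'\diag(m)\A\}^{-1}\A'm/\gamma>0$.
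\end{proof}

Write $\langle u,v\rangle_p=\sum_ip_iu_iv_i$ and $\|u\|_p^2=\langle u,u\rangle_p$. Let $\Pi_p$ be the orthogonal projection onto $L$ for this inner product, and let $\Pi_p^\perp u=u-\Pi_pu$.

\begin{proof}[Proof of Theorem \ref{ThEffect}]
(i) By Cramer's rule and the Cauchy--Binet formula, $\Pi_pu$ is a convex combination of the vectors $\A\A_B^{-1}u_B$, with weights proportional to $\det(\A_B)^2\prod_{i\in B}p_i$ (Ben-Tal \& Teboulle, 1990). The $i$th entry of $u-\A\A_B^{-1}u_B$ is zero for $i\in B$. For $i\notin B$, it equals $c'u/c_i$, where $c$ is a circuit supported in $B\cup\{i\}$. Hence
\begin{equation}\label{Proj}
\|\Pi_p^\perp u\|_\infty\le\omega(u)\quad\text{for all }p>0 .
\end{equation}

Put $g=h_1-h_0$, $p=\pi_{h_0+tg}(q)$ and $u=d\log p/dt\in g+L$. Differentiating the normalization gives $\langle\one,u\rangle_p=0$. Differentiating (\ref{Birch}) shows that $u-\theta\one$ is orthogonal to $L$, where $\theta=d\log\gamma/dt$. Therefore $u-\theta\one=\Pi_p^\perp(g-\theta\one)$, and
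$$u=\Pi_p^\perp g+\theta\,\Pi_p\one,\qquad \theta=-\langle\Pi_p^\perp\one,\Pi_p^\perp g\rangle_p/\|\Pi_p\one\|_p^2 .$$
Moreover, $\|\Pi_p\one\|_p\ge\langle\one,w\rangle_p/\|w\|_p\ge1/r$. By (\ref{Proj}), $|\theta|\le r^2\omega(\one)\omega(g)$ and $\|\Pi_p\one\|_\infty\le1+\omega(\one)$. Thus $\|u\|_\infty\le\sigma\omega(g)$, and integration over $0\le t\le1$ proves (i). Since $\|\Pi_p\one\|_p^2+\|\Pi_p^\perp\one\|_p^2=1$, the same formulas give
\begin{equation}\label{Speed}
\|u\|_p^2\le\|\Pi_p^\perp g\|_p^2/\|\Pi_p\one\|_p^2\le r^2\|\Pi_p^\perp g\|_p^2 .
\end{equation}

(ii) Fix $p\in\Delta_I$, and put $g=\log p$ and $v=\log(p/\hat p)$. Since $p=\pi_g(p)$, part (i) gives $\|v\|_\infty\le\Lambda$. From $X^2(p)=4\sum_ip_i\sinh^2(v_i/2)$ and $G^2(p)=2\sum_ip_i(v_i+e^{-v_i}-1)$, one obtains
\begin{equation}\label{Quad}
\|v\|_p^2\le X^2(p)\le e^\Lambda\|v\|_p^2,\qquad e^{-\Lambda}\|v\|_p^2\le G^2(p)\le e^\Lambda\|v\|_p^2 .
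\end{equation}
For every circuit, $c'v=c'g$. The Cauchy--Schwarz inequality gives $W(p)\le\|v\|_p^2$, which proves the lower bounds.

The path $\pi_{tg}(p)$ joins $\hat p$ to $p$ and stays within a factor $e^\Lambda$ of $p$. Integrating (\ref{Speed}), and changing the weights to $p$ on both sides, yields $\|v\|_p\le re^\Lambda\|\Pi_p^\perp g\|_p$. It remains to show that $\|\Pi_p^\perp g\|_p^2\le KW(p)$.

The vector $k=\diag(p)\Pi_p^\perp g$ lies in $\ker\A'$, which has dimension $K$. It is therefore a sum of at most $K$ multiples $k^j$ of circuits whose nonzero entries have the signs of the corresponding entries of $k$ (Rockafellar, 1969). Hence $\sum_j\|k^j\|_{1/p}^2\le\|k\|_{1/p}^2=\|\Pi_p^\perp g\|_p^2$, and
$$\|\Pi_p^\perp g\|_p^2=\sum_j(k^j)'g\le W(p)^{1/2}\sum_j\|k^j\|_{1/p}\le\{KW(p)\}^{1/2}\|\Pi_p^\perp g\|_p .$$
This proves the upper bounds.
\end{proof}

\subsection{The measure of the tube}

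The function $F$ is continuous and positively homogeneous, and it is positive on $\cS\setminus\{0\}$. Indeed, in the Dirichlet case $0\le z\le x$, so $F\ge a'z$, and $F=0$ forces $z=0$. In both cases $F=0$ then gives $\rho(x)=0$, so $x$ vanishes on a basis and $x=0$. Consequently,
\begin{equation}\label{Coercive}
F(s)\asymp\|s\|\quad\text{on }\cS .
\end{equation}
Under (\ref{Touch}), the minimum in Definition \ref{DefExp} is therefore attained and positive.

For $s\in\cS$, let $E_s(M)$ be the event that $\|\log p+x\|_\infty\le M$ and, in the Dirichlet case, also $\|\log(p+q)+z\|_\infty\le M$.

\begin{lemma}\label{LemBox}
There is a constant $M_0$ such that the events $E_s(M_0)$, $s\in\cS$, cover all outcomes. For each $M\ge M_0$, one has $\Pr\{E_s(M)\}\asymp e^{-F(s)}$ uniformly in $s$ and $\delta$, with constants that also depend on $M$.
\end{lemma}

\begin{proof}
For $p\in\G_\delta$, the vector $x^0=\delta h-\log p$ lies in $L$, and $|\min_ix^0_i|\le C$.

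\emph{Surface area.} Subtracting a bounded multiple of $w$ moves $x^0$ into $\cT$, which proves the covering. Parameterize $\G_\delta$ by $p(u)=\exp\{\delta h-u-t(u)w\}$, $u\in L_0$. The function $t$ is Lipschitz, since $dt=-p'du/p'w$. For $x\in\cT$, let $u_x$ be its projection onto $L_0$ along $w$. The entries of $\exp(\delta h-x)$ have a sum of order one, so $p(u_x)\asymp e^{-x}$. For large $M$, the preimage of $E_x(M)$ thus contains the unit ball around $u_x$ and is contained in a ball of bounded radius.

Consider the parallelotope spanned by the $J-1$ partial derivatives of $p(u)$ and by $\diag(p)w$. Its volume is a constant multiple of
$$\det\{\A'\diag(p)^2\A\}^{1/2}=\Big\{\sum_B\det(\A_B)^2\prod_{i\in B}p_i^2\Big\}^{1/2}\asymp e^{-\rho(-\log p)} .$$
The tangent space is orthogonal to $\one$, so its distance from $\diag(p)w$ lies between $\min_iw_i/\sqrt I$ and $\max_iw_i$. The area element is therefore of order $e^{-\rho(x)}$ on $E_x(M)$. By (\ref{Coercive}), the total area is of order one, and the claim follows.

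\emph{Dirichlet sampling: covering.} Put $m=p+\gamma q\asymp p+q$ and $z^0=-\log m$. Then $\A'm=2\A'p$, so for $u\in L$,
$$\sum_{u_i>0}u_im_i\le2\sum_{u_i>0}u_ip_i+\sum_{u_i<0}|u_i|m_i .$$
Using one $u$ for each sign pattern, one sees that $(x^0,z^0)$ satisfies (\ref{Adm}), as well as $z\le x$ and $\min_ix_i=0$, up to an additive constant. Fix the terms at which $\min_ix_i^0$ and the right sides of (\ref{Adm}) are attained. This selects one of finitely many homogeneous systems of linear inequalities on $L\times\R^I$, all of whose solutions are admissible. By Hoffman (1952), the distance to the solution set of a feasible linear system is at most a constant times the largest violation. Hence $(x^0,z^0)$ is within a bounded distance of $\cS$.

For the two probability bounds, write $q=g/\one'g$. Here $g$ has a density proportional to $\prod_ig_i^{a_i-1}$ on a shell $\{g>0:C^{-1}\le\one'g\le C\}$, and any fixed shell may be used.

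\emph{Dirichlet sampling: upper bound.} Let $\mathcal Z=\A'\prod_i[-e^{-x_i},e^{-x_i}]$. The volume formula for zonotopes gives
$$\operatorname{vol}(\mathcal Z)=2^J\sum_B|\det\A_B|\prod_{i\in B}e^{-x_i}\asymp e^{-\rho(x)} .$$
On $E_s(M)$, one has $g\lesssim e^{-z}$ and, by (\ref{Birch}), $\A'g\in C\mathcal Z$. If $x_i-z_i\ge2M+1$, then $p_i\le(p_i+q_i)/e$, so $g_i\asymp e^{-z_i}$. For every other cell, $e^{-z_i}\asymp e^{-x_i}$. Such a coordinate may be varied freely over $[0,Ce^{-z_i}]$ at the price of enlarging the constant in $\A'g\in C\mathcal Z$. The integral of $g_i^{a_i-1}$ over this interval is of order $e^{-(a_i-1)z_i}$ times its length. Therefore
$$\Pr\{E_s(M)\}\lesssim e^{-(a-\one)'z}\operatorname{vol}\{g:\ 0\le g\le Ce^{-z},\ \A'g\in C\mathcal Z\}.$$
Let $B_z$ be a basis attaining $\rho(z)$. The coordinates outside $B_z$ range over a box with volume of order $e^{-\one'z+\rho(z)}$. When they are fixed, the remaining slice has volume at most $C\operatorname{vol}(\mathcal Z)$. The product of the three factors is of order $e^{-F(s)}$.

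\emph{Dirichlet sampling: lower bound.} For each value $t$ taken by the entries of $z$, let $X=\{i:x_i\le t\}$ and $Z=\{i:z_i\le t\}\supseteq X$. By (\ref{Adm}), every $u\in L$ that vanishes on $X$ and is non-negative on $Z$ vanishes on $Z$. Stiemke's theorem of the alternative then gives a $k^t\in\ker\A'$ that is supported in $Z$ and positive on $Z\setminus X$. It can be chosen from a finite list indexed by $(X,Z)$.

In the $i$th entry of $\sum_te^{-t}k^t$, the terms with $t<z_i$ vanish, those with $z_i\le t<x_i$ are positive, and the others are $O(e^{-x_i})$. For a large constant $C_1$, it follows that
$$g^0=C_1e^{-x}+\sum_te^{-t}k^t\asymp e^{-z}.$$
Let $B_x$ attain $\rho(x)$, and consider all vectors $g=g^0+\tilde k+\tilde p$ such that
\begin{itemize}
\item $\tilde k\in\ker\A'$, and $|\tilde k_i|\le\eta e^{-z_i}$ for $i\notin B_z$;
\item $\tilde p$ is supported in $B_x$, and $|\tilde p|\le\eta e^{-x}$.
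\end{itemize}
If $j\in B_z$ occurs in the circuit in $B_z\cup\{i\}$, then $z_j\le z_i$, since otherwise an exchange would lower $\rho(z)$. Thus $|\tilde k|\le C\eta e^{-z}$ in all cells. For a small constant $\eta$, one gets $g\asymp e^{-z}$ and $\A'g=\A'(C_1e^{-x}+\tilde p)$.

Let $p^*\asymp e^{-x}$ be the normalization of $C_1e^{-x}+\tilde p$. By (\ref{Birch}), $p=\pi_{\delta h}(q)=\pi_{\delta h}(p^*)$. On the other hand, $p^*=\pi_{\log p^*}(p^*)$, and $\omega(\log p^*)\le C$ because $x\in L$. Theorem \ref{ThEffect}(i) gives $p\asymp p^*\asymp e^{-x}$. All these $g$ therefore lead to $E_s(M_0)$, if $M_0$ is large.

The space $\R^I$ is the direct sum of $\ker\A'$ and the vectors supported in $B_x$, and the entries outside $B_z$ are coordinates on $\ker\A'$. So the set of these $g$ has volume of order $e^{-\one'z+\rho(z)-\rho(x)}$. The density on it is of order $e^{-(a-\one)'z}$, which completes the proof.
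\end{proof}

The limits will be obtained from the following result. A function is \emph{subanalytic} (globally) if it is definable from polynomials and from analytic functions restricted to compact boxes. If $\varphi(t,u)$ is subanalytic and integrable in $u$ for each $t$, then $\int\varphi(t,u)\,du$ is a polynomial in subanalytic functions of $t$ and their logarithms (Comte et al., 2000; Cluckers \& Miller, 2011, Theorem 1.3). Subanalytic functions of one variable have Puiseux expansions. Hence, as $t\to0$ or $t\to\infty$,
\begin{equation}\label{Tame}
\text{such an integral is eventually zero, or asymptotic to a multiple of }t^{\lambda'}|\log t|^{d'}
\end{equation}
for some $\lambda'$ and $d'$. Since $\A$ has integer entries, the models are semialgebraic, and by (\ref{Birch}) so are the maps $\pi_h$. A rational $\mu$ has a semialgebraic density, either in $q$ or in finitely many semialgebraic charts of $\G_\delta$. Thus (\ref{Tame}) applies to integrals with respect to $\mu$.

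\begin{proof}[Proof of Theorem \ref{ThGeom}]
Write $\cS$ as a finite union of simplicial cones on which $F$ and $b$ are linear. Let $\mathcal N$ consist of the non-negative integer combinations of the generators of each cone. Every point of $\cS$ is within a bounded distance of $\mathcal N$, and balls of a fixed radius contain boundedly many points of $\mathcal N$. The key estimate is
\begin{equation}\label{Sum}
\Sigma(T):=\sum_{s\in\mathcal N,\ b(s)\ge T}e^{-F(s)}\asymp(1+T)^de^{-\lambda T},\qquad T\ge0 .
\end{equation}

By homogeneity, $F\ge\lambda b$ on $\cS$. Call a generator \emph{tight} if equality holds for it; then $b>0$ on it. In each cone, the minimizers form the simplex spanned by the normalized tight generators. So the largest number of tight generators in a cone is $d+1$.

Write $e^{-F}=e^{-\lambda b}e^{-(F-\lambda b)}$. The second factor depends only on the coefficients of the generators that are not tight, and it is summable over them. When these coefficients are fixed, at most $C(1+T+n)^d$ points of the cone have $T+n\le b<T+n+1$. Summing over $n\ge0$ gives the upper bound in (\ref{Sum}). Conversely, at least $(1+T)^d/C$ combinations of $d+1$ tight generators have $T\le b\le T+C$, which gives the lower bound.

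Let $T=\log(\delta^2/\epsilon)\ge0$. On $E_s(M)$, one has $|b(-\log p)-b(s)|\le M$. By (\ref{Bottle}) and Lemma \ref{LemBox}, for a suitable constant $M$, the event $\{X^2(p)<\epsilon\}$ is covered by the $E_s(M)$ with $s\in\mathcal N$ and $b(s)\ge T-C$. It contains those with $b(s)\ge T+C$, and each outcome lies in boundedly many of them. Thus $\Sigma(T+C)\lesssim V_X(\epsilon)\lesssim\Sigma(T-C)$, and the same holds for $V_G$. This proves the first claim for $\epsilon\le\delta^2$, and monotonicity extends it to $\epsilon>\delta^2$.

On $\G_\delta$, the function $X^2$ is semialgebraic. The function $G^2$ is subanalytic, because $p/\hat p$ stays in a compact subset of $(0,\infty)^I$ by Theorem \ref{ThEffect}(i). The second claim now follows from the first and (\ref{Tame}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorBias}]
Let $(x,z)$ be a minimizer for Dirichlet sampling. Since $b(x)\ge1$, some cell $i$ of a circuit has $x_i>0$. Taking $u=x$ in (\ref{Adm}) gives $z_i>0$. A cell of a circuit is omitted by some basis, so $\rho(z)\le\one'z-z_i<a'z$. Hence $F(x,z)>\rho(x)$, and $\rho(x)$ is at least the exponent for surface area.
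\end{proof}

\begin{proof}[Proof of Corollary \ref{CorMC}]
The weight is proportional to the area element divided by the sampling density, so the law of large numbers gives convergence. Let $T=\log(\delta^2/\epsilon)\to\infty$. By Lemma \ref{LemBox}, its proof, and (\ref{Coercive}), the weight times the indicator of $X^2(p)<\epsilon$ has a second moment of at most
$$C\sum_{s\in\mathcal N,\ b(s)\ge T-C}\{1+F(s)\}^Je^{-2F(s)}\lesssim T^Je^{-\lambda T}\,\Sigma(T-C)\asymp T^{J-d}V_X(\epsilon)^2 .$$
Its mean is proportional to $V_X(\epsilon)$, and the weight itself has a finite variance. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorTwoWay}]
The points of $\cT$ are $x_{ij}=u_i+v_j$, with $u,v\ge0$ and $u_k=v_l=0$ for some $(k,l)$. One has $b(x)\ge1$ if and only if $S=\{(i,j):x_{ij}<1\}$ contains no violated circuit, that is, $h$ agrees on $S$ with an element of $L$. Together with $(i,j)$, the set $S$ contains $(i,l)$, $(k,j)$ and $(k,l)$. The condition is therefore equivalent to $u_i+v_j\ge1$ on $E_{kl}$.

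The bases are the spanning trees of the complete bipartite graph on the rows and columns. Suppose $\max(u_i,v_j)\le z_{ij}\le u_i+v_j$. Root a tree at row $k$, and assign each edge to its endpoint farther from the root. This shows that the tree has $z$-weight at least $\sum_iu_i+\sum_jv_j$. The tree formed by row $k$ and column $l$ attains this value, so $\rho(z)=\rho(x)=\sum_iu_i+\sum_jv_j$. For surface area, the program is thus the fractional vertex cover problem for $E_{kl}$, whose value is the term rank by K\H{o}nig's theorem.

Applying (\ref{Adm}) to row and column indicators gives $z_{ij}\ge\max(u_i,v_j)$ for every admissible $z$. The choice $z_{ij}=\max(u_i,v_j)$ is admissible. Indeed, if $g\in L$ and $g_{ij}=g_{il}+g_{kj}-g_{kl}>0$, then $g_{il}>0$, $g_{kj}>0$ or $g_{kl}<0$. In each case, the right side of (\ref{Adm}) for $g$ is at most $z_{ij}$. This proves the formula for Dirichlet sampling.

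If all $2\times2$ odds ratios differ from one, then $E_{kl}$ consists of all cells outside row $k$ and column $l$. Every minimizer then has $u_i=t$ for $i\ne k$ and $v_j=1-t$ for $j\ne l$, with $0\le t\le1$. For surface area, the objective is $(n_1-1)t+(n_2-1)(1-t)$. For Dirichlet sampling, one adds $(n_1-1)(n_2-1)\max(t,1-t)$ and multiplies by $a_0$, and the only minimum is at $t=1/2$. The stated values follow.
\end{proof}

\subsection{The power of tests}

For $p\in\G_\delta$, put $v=\log(p/\hat p)$ and $D_p=D(p\|\hat p)=G^2(p)/2$. By Theorem \ref{ThEffect}(i) and (\ref{Quad}),
\begin{equation}\label{LLR}
\|v\|_\infty\le C,\qquad p'v=D_p,\qquad \|v\|_p^2\asymp D_p .
\end{equation}
For $y\sim Mult(N,p)$ with arbitrary $N$ and $p$, Agrawal (2020, Theorems I.2 and I.3) proved that
\begin{equation}\label{Agr}
\Pr\{ND(y/N\|p)\ge t\}\le e^{-t}\Big(\frac{et}{I-1}\Big)^{I-1}\ \ (t>I-1),\qquad \mathrm E\,e^{ND(y/N\|p)/2}\le2^{I-1}.
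\end{equation}

\begin{lemma}\label{LemDev}
For $p\in\G_\delta$ and every $f$ in the closed simplex, $G^2(f)/2\ge f'v-CD(f\|p)$. Consequently, for $0<\eta<1$,
$$\Pr\nolimits_p\{G^2(y)\le2(1-\eta)ND_p\}\le C\exp(-\eta^2ND_p/C).$$
\end{lemma}

\begin{proof}
Let $f_\tau=p+\tau(f-p)$. Let $\Phi_0(\tau)$ and $\Phi_1(\tau)$ be the suprema of $f_\tau'\log m$ over $m\in\G_0$ and $m\in\G_\delta$. These functions are finite, convex and lower semicontinuous on $[0,1]$, hence continuous.

Consider either model and $\tau<1$. Let $\pi$ be the estimate for $f_\tau$, let $u=d\log\pi/d\tau\in L$, and let $m=\pi/\gamma$, so that $\A'm=\A'f_\tau$. The normalization of $\pi$ gives $m'u=0$. Thus $u$ lies in $L_\tau=\{\tilde u\in L:f_\tau'\tilde u=0\}$, and $d\Phi/d\tau=(f-p)'\log\pi$. Differentiating $\A'm=\A'f_\tau$ gives $\langle u,\tilde u\rangle_m=(f-p)'\tilde u$ for all $\tilde u\in L_\tau$. Therefore
$$\frac{d^2\Phi}{d\tau^2}=(f-p)'u=\max_{\tilde u\in L_\tau}\big\{2(f-p)'\tilde u-\|\tilde u\|_m^2\big\}.$$
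The space $L_\tau$ is the same for both models, and by Theorem \ref{ThEffect}(i) their weights $m$ differ by a bounded factor. Hence $d^2\Phi_0/d\tau^2\le C\,d^2\Phi_1/d\tau^2$. Integrating twice from $\tau=0$ yields
$$\Phi_0(1)-f'\log\hat p\le C\{\Phi_1(1)-f'\log p\}\le CD(f\|p).$$
Since $G^2(f)/2=f'\log f-\Phi_0(1)\ge f'\log p-\Phi_0(1)$, the first claim follows.

On the event in the second claim, either $y'v\le(1-\eta/2)ND_p$ or $CND(y/N\|p)\ge\eta ND_p/2$. The first probability is bounded by Bernstein's inequality and (\ref{LLR}), and the second by (\ref{Agr}).
\end{proof}

For $R\ge1$, one has $\Psi(Rt)\le R^\lambda\Psi(t)$. Splitting $\G_\delta$ into the sets $nt\le ND_p<(n+1)t$ and applying Theorem \ref{ThGeom} therefore gives, for $t,\theta>0$,
\begin{equation}\label{Tail}
\int_{\{ND_p\ge t\}}e^{-\theta ND_p}\,d\mu\ \lesssim\ \Psi\Big(\frac{t}{N\delta^2}\Big)\sum_{n\ge1}n^\lambda e^{-\theta nt}.
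\end{equation}

\begin{proof}[Proof of Theorem \ref{ThMain}]
Put $\ell=\log(1/\alpha)$. Then $t_\alpha\asymp\ell$ for $\alpha\le1/2$, and $t_\alpha/\ell\to1$ as $\alpha\to0$. For any $p^0\in\G_0$, one has $G^2(y)\le2ND(y/N\|p^0)$, so the deviance test has level $\alpha$ by (\ref{Agr}). In particular, $\beta^*\le\beta_G$. By Lemma \ref{LemDev} and (\ref{Tail}),
\begin{equation}\label{Upper}
\beta_G\le V_G\Big(\frac{2t_\alpha}{(1-\eta)N}\Big)+C\,\Psi\Big(\frac{t_\alpha}{N\delta^2}\Big)\sum_{n\ge1}n^\lambda e^{-\eta^2nt_\alpha/C}.
\end{equation}
The log likelihood ratio of $p$ to $\hat p$ is $y'v$. For any test of level $\alpha$ and any $t>ND_p$, Chebyshev's inequality and (\ref{LLR}) give
\begin{equation}\label{Lower}
\Pr\nolimits_p(\text{reject})\le e^t\alpha+\Pr\nolimits_p(y'v>t)\le e^t\alpha+\frac{CND_p}{(t-ND_p)^2}.
\end{equation}

(i) The upper bound is (\ref{Upper}) with $\eta=1/2$. Take $t=\ell/2$ in (\ref{Lower}). Since $\alpha^{1/2}<0.71$, there is a constant $C_2$ such that the rejection probability is at most $0.74$ whenever $ND_p\le\ell/C_2$. Hence
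\begin{equation}\label{LowerAvg}
\beta^*\ge0.26\,V_G\big(2\ell/(C_2N)\big),
\end{equation}
and Theorem \ref{ThGeom} gives the lower bound.

(ii) Since $D_p\lesssim\delta^2$, inequality (\ref{LowerAvg}) shows that $\beta^*\le1/4$ requires $\ell/(N\delta^2)\le C$. In this range, the claim follows from (i) by inverting $\Psi$.

(iii) The function $G^2$ is analytic in $u\in L_0$, or in $q\in\Delta_I$. It is not constant, because $0<V_G(\epsilon)<1$ for small $\epsilon$. Its level sets are therefore null, and $V_G$ is continuous. Also, $V_G$ is positive, equals one for large $\epsilon$, and has the asymptotic form of Theorem \ref{ThGeom} at zero. It follows that
\begin{equation}\label{Unif}
\sup_{\epsilon>0}|V_G(R\epsilon)/V_G(\epsilon)-1|\to0\quad\text{as }R\to1 .
\end{equation}
Fix $\eta$, and apply (\ref{Lower}) with $t=(1-\eta/2)\ell$ to all $p$ with $ND_p<(1-\eta)\ell$. This gives
$$\beta^*\ge\big\{1-\alpha^{\eta/2}-C/(\eta^2\ell)\big\}\,V_G\big(2(1-\eta)\ell/N\big).$$
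In (\ref{Upper}), the factor in front of the sum is of order $V_G(2\ell/N)$. The sum does not depend on $N$ and tends to zero with $\alpha$. Letting first $\alpha\to0$ and then $\eta\to0$, and using (\ref{Unif}), proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThPearson}]
In this proof, constants may also depend on $\delta$ and $\kappa$. Put $\Psi_N=\Psi(1/N)$.

\emph{Upper bound.} Since $X^2(y)\ge G^2(y)/2$, Lemma \ref{LemDev} bounds the acceptance probability by $Ce^{-ND_p/C}$. By (\ref{Tail}), $\beta_X(N)\lesssim\Psi_N$. Moreover, the distributions with $NX^2(p)>R$ contribute at most $\varepsilon_R\Psi_N$, where $\varepsilon_R\to0$ as $R\to\infty$.

\emph{Lower bound.} Let $Q=\sum_i(y_i-Np_i)^2/(Np_i)$. By (\ref{LLR}) and the Cauchy--Schwarz inequality,
$$G^2(y)/2\le ND(y/N\|p)+y'v\le Q+ND_p+C(QND_p)^{1/2}.$$
For an integer table, $G^2(y)\le1$ implies $X^2(y)\le CG^2(y)$. To see this, let $m$ be the fitted table, and write $G^2(y)/2$ as the sum of the non-negative terms $y_i\log(y_i/m_i)-y_i+m_i$. If $y_i=0$, the term equals the Pearson term. If $y_i\ge1$, then $m_i/y_i$ lies in a fixed compact subset of $(0,\infty)$, so the two terms are comparable. Thus there is an $\eta>0$ such that the test accepts whenever $Q\le\eta$ and $ND_p\le\eta$.

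Along any sequence on which every $Np_i$ tends to $0$ or to $\infty$, the variable $Q$ converges in law to a chi-square variable with at most $I-1$ degrees of freedom, possibly none. Indeed, the cells of the first kind are empty with probability tending to one, and the Lindeberg theorem applies to the others. Hence there is an $H$ such that $\Pr_p(Q\le\eta)\ge1/C$ whenever $|\log(Np_i)|>H$ for all $i$. It remains to find enough $p$ with this property and with $ND_p\le\eta$.

Let $T=\log N$ be large. In the cone spanned by $d+1$ tight generators, choose of order $T^d$ points $s$ with $b(s)=T$ and mutual distances at least one. Replace each $s$ by $\tilde s=(1+\tau/T)s$, with $\tau$ to be chosen in an interval $[C_3,C_3+4I(H+M_0)+1]$. If $C_3$ is large, then $ND_p\le\eta$ on $E_{\tilde s}(M_0)$, by (\ref{Bottle}).

The condition $|\log(Np_i)|>H$ can fail on this event only if $|(1+\tau/T)x_i-T|\le H+M_0$. For large $T$, this requires $x_i\ge T/2$, and it then excludes an interval of values of $\tau$ of length at most $4(H+M_0)$. So some $\tau$ works for all cells. By (\ref{Coercive}), $\|\tilde s-s\|\le C$, so the events $E_{\tilde s}(M_0)$ have bounded overlap. Each has probability of order $N^{-\lambda}$, and therefore $\Psi_N\lesssim\beta_X(N)$.

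\emph{Convergence.} Let $\mathcal A$ be the set of nonzero real tables $y\ge0$ with $X^2(y)<\kappa$. It is semialgebraic, so it meets every line in a bounded number of intervals. Given $p$, let $j$ be the first cell of maximal probability. For $i\ne j$, let $Y_i$ be independent Poisson variables with means $Np_i$, and put $Y_j=N-\sum_{i\ne j}Y_i$. Write $\zeta_i=(Y_i-Np_i)/(Np_i)^{1/2}$ for all $i$. Then
\begin{align*}
\Pr\nolimits_p(y\in\mathcal A)&=\mathrm E\left[1_{\mathcal A}(Y)\,\frac{\Pr\{Pois(Np_j)=n\}|_{n=Y_j}}{\Pr\{Pois(N)=N\}}\right]\\
&=\mathrm E\big[1_{\mathcal A}(Y)\,p_j^{-1/2}e^{-\zeta_j^2/2}\big]+o(1)
\end{align*}
uniformly in $p$, by the Poisson local limit theorem and $p_j\ge1/I$.

Fix a large $M$. As a function of any one $Y_i$, $i\ne j$, the last integrand has total variation at most $C$. For the cells $i\ne j$ with $Np_i>M$, replace $\zeta_i$ by a standard normal variable, one cell at a time. By the Berry--Esseen theorem, the expectation changes by at most $CM^{-1/2}$. Next discard the outcomes in which one of these $|\zeta_i|$, or $|\zeta_j|$, exceeds $M$, or one of the remaining Poisson counts exceeds $M^2$. This changes the expectation by at most $C/M$.

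What is left is a finite sum of integrals in which every exponential has a bounded argument. The integrands are thus subanalytic in $N$, $p$ and the normal variables, with $N$ regarded as real. Integrate the sum with respect to $\mu$ over $\{p:NX^2(p)\le R\}$, a set of measure at most $CR^\lambda\Psi_N$, and call the result $\beta_{R,M}(N)$. The ratio $\beta_{R,M}(N)/\Psi_N$ is bounded, so it converges by (\ref{Tame}). Furthermore,
$$\limsup_{N\to\infty}\frac{|\beta_X(N)-\beta_{R,M}(N)|}{\Psi_N}\le CR^\lambda M^{-1/2}+\varepsilon_R .$$
Letting first $M\to\infty$ and then $R\to\infty$ shows that $\beta_X(N)/\Psi_N$ converges. By the two bounds above, the limit is positive and finite.
\end{proof}

\end{document}
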